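# Where PolyStep Stops at a Jump: Oblique Reflection and Heavy-Tailed Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

PolyStep trains non-differentiable models by splitting the parameters into small blocks and moving each block toward a softmax-weighted average of polytope probes. Its probe radius carries a random jitter, introduced as a technical device. We ask what a jump in the loss does to the iterates in the long run. The answer is decided by the tail of this jitter.

We study a smooth loss with a jump across a smooth hypersurface, under decaying schedules and jitter of tail index $\alpha\in(0,\infty]$. For $\alpha\ge1$ the iterates follow a gradient flow that is reflected at the jump along $(|n_i|^{\alpha-1}n_i)_i$, where the $n_i$ are the blocks of the normal. Bounded jitter is the case $\alpha=\infty$, in which only the largest block is reflected. This can drive PolyStep away from the minimizer of a strongly convex quadratic with one threshold, and we find the exact condition number at which stability is lost. For $\alpha<1$ the leading mean step instead descends a logarithmic barrier that the algorithm never computes. With two or more blocks, bounded runs on the low side of the jump are guaranteed to approach stationary points **if and only if $\alpha\le1$**. Under the original schedule, a linear loss plus one threshold tends to $+\infty$ for every realization of the randomness.

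## 1 Introduction

Spike thresholds, rounding and hard routing create losses that are smooth except for jumps. A local minimizer of such a loss can sit at the foot of a jump, with a nonzero gradient pressing against it. To find that point, an optimizer must slide along the jump in the correct direction.

PolyStep (Anonymous, 2026; Le, 2026) was designed for losses with jumps. Each block of parameters, called a *particle*, probes a randomly rotated polytope and normalizes its own softmax. The available guarantees at a jump concern a single step, or a smoothed loss with a persistent bias floor. They do not locate the point where the method stops.

We locate it, and the mechanism is short to describe. At low temperature a probe that crosses the jump gets essentially no weight, and its particle is kicked backward. The size of the kick does not reflect the particle's share $|n_i|$ of the normal. That share enters through the *frequency* of kicks. When the model is at distance $y$ from the jump, particle $i$ needs a probe longer than $y/|n_i|$ to reach it. If the radius has tail index $\alpha$, the frequency is proportional to $|n_i|^\alpha$. In general, the kicks therefore add up to a normal force only for a Cauchy-type tail. For still heavier tails, the response to the gradient is distorted by the same power, and the two distortions cancel at equilibrium.

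Our contributions are:

- **Limit dynamics.** We derive the obliquely reflected flow followed by the nonlinear softmax iteration (Theorem 4.2), and its sharp stability threshold on quadratics (Corollary 4.3).
- **A hidden barrier.** For $\alpha<1$, the leading mean step is a descent direction for a logarithmic barrier (Proposition 4.4).
- **A convergence dichotomy.** For $\alpha\le1$, every limit point is stationary for the unsmoothed loss, with no bias floor, no convexity assumption and no extra evaluations per step. This fails for every $\alpha>1$ (Theorem 4.5).
- **Failure under the original schedule.** Two examples with two particles fail for every realization of the randomness (Proposition 4.6).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 gives their limitations. Complete proofs are in Appendix A.

## 2 Background and Related Work

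### 2.1 Polytope Probing

PolyStep extends the Sinkhorn Step of Le et al. (2023). Theorem 4.3 of Anonymous (2026) asserts that its limit points are stationary on piecewise-smooth losses. Proposition 4.6(b) is a counterexample to that assertion.

The later preprint of Le (2026) gives more limited guarantees. It proves that a step never increases a monotone ridge loss, and it gives one-step descent at a curved jump for a single active block. It also notes that the mean step need not be a gradient, and bounds a smoothed gradient at fixed temperature up to a bias floor. Nguyen et al. (2026) extend the one-step jump analysis, and their stationarity bound also has a bias residual. We know of no earlier description of the long-run dynamics at a jump.

### 2.2 Gradient-Free Optimization at Jumps and Constraints

Estimators that are linear in the costs can be unbiased for a mollified gradient (Ermoliev et al., 1995). Miasojedow and Zakrzewski (2026) obtain in this way a subsequence converging to a mollifier-stationary point, for a much larger class of losses than ours. That argument does not apply to a saturated softmax.

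Chotard et al. (2015) study an evolution strategy at a linear constraint through its normalized distance to the constraint, and we use the same variable. Glasmachers (2020) shows that an evolution strategy can converge prematurely at a jump. The failure found here has a different cause, since it disappears with one particle.

Cauchy perturbations are a classical aid to global exploration (Szu and Hartley, 1987; Yao et al., 1999). Here they serve local correctness. Usmanova et al. (2022) build logarithmic barriers from measured constraint values, which PolyStep never observes.

### 2.3 Reflected Flows and Stochastic Approximation

Oblique reflection is classical (Lions and Sznitman, 1984). Our spurious equilibria give each particle its own Lagrange multiplier, as in the shared-constraint games of Rosen (1965). We use the ODE method (Kushner and Yin, 2003) and the Lyapunov–Sard argument of Benaïm et al. (2005), and we prove the versions we need. The comparison of angles in Corollary 4.3 follows Gustafson (1968).

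## 3 Algorithm

### 3.1 Problem Formulation

The parameter is $\theta=(x_1,\dots,x_P)\in(\mathbb R^k)^P=\mathbb R^d$, with particle dimension $k\ge2$. A subscript $i$ selects a block, and $\iota_i$ embeds $\mathbb R^k$ as block $i$.

**Definition 3.1 (Loss with a wall).** Let $f,h\in C^2(\mathbb R^d)$, with $\nabla h\ne0$ on the *wall* $\{h=0\}$, and put $\Omega=\{h\le0\}$. We consider measurable losses satisfying
$$\mathcal L=f\ \text{ on }\Omega,\qquad \mathcal L\ge f+J\ \text{ on }\mathcal O\setminus\Omega,$$
for some $J>0$ and some open $\mathcal O\supset\Omega$. The *stationary set* is
$$\mathcal S=\{\theta\in\Omega:\ \nabla f+\lambda\nabla h=0\text{ and }\lambda h=0\text{ for some }\lambda\ge0\}.$$

The basic example is $f+J\mathbf 1\{h>0\}$. At every point of $\Omega\setminus\mathcal S$, some direction decreases $\mathcal L$ to first order. We write $g=\nabla f$ and $n=\nabla h$.

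### 3.2 Core Optimization Step

Let $\mathcal V$ be the set of $V$ unit vertices of a regular simplex, orthoplex or cube. At time $t$, draw independent uniform rotations $R_i$ and an independent jitter $\rho>0$, and put $U_i=R_i\mathcal V$. The softmax step with one probe per vertex is
$$x_i\leftarrow x_i+s_t\varepsilon_tD_i,\qquad D_i=\frac{\sum_{u\in U_i}u\,e^{-\mathcal L(\theta+\varepsilon_tq\,\iota_iu)/\varepsilon_t}}{\sum_{u\in U_i}e^{-\mathcal L(\theta+\varepsilon_tq\,\iota_iu)/\varepsilon_t}},\qquad q=\min\{r_t\rho,Q_t\}.$$
All particles move simultaneously. Here $\varepsilon_t$ is the temperature, and $r_t$ and $s_t$ are the probe and step multipliers. The cap $Q_t=\log(t+3)$ keeps all probes local.

**Jitter.** For $0<\alpha<\infty$, *index $\alpha$* means $\Pr[\rho>x]=x^{-\alpha}$ for $x\ge1$. *Index $\infty$* means any bounded law, including PolyStep's uniform jitter and no jitter. We put $\bar\rho=\operatorname{ess\,sup}\rho$.

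**Schedules.** Except in Section 4.4,
$$\varepsilon_t=\frac{\varepsilon_0}{\sqrt{t+1}},\qquad r_t=\frac{r_0}{(t+1)^{\beta_p}},\qquad s_t=\frac{s_0}{(t+1)^{\beta_s}},\qquad \beta_p,\beta_s>0,\quad\beta_p+\beta_s<\tfrac12 .$$
A run may begin at any time $t_0\ge0$.

## 4 Theoretical Analysis

We study the event
$$\mathcal E=\{\sup_t|\theta_t|<\infty,\text{ and }\theta_t\in\Omega\text{ infinitely often}\}.$$
The distance to the wall, in units of temperature and of probe radius, is measured by
$$z_t=-\frac{h(\theta_t)}{\varepsilon_t},\qquad w_t=\frac{z_t}{r_tN(\theta_t)},\qquad\text{where } N=\max_i|n_i|+|h|>0 .$$

### 4.1 Reflection at a Jump

**Proposition 4.1 (Confinement).** *Let $\alpha\in(0,\infty]$.*

*(a) Almost surely on $\mathcal E$, the iterates eventually stay in $\Omega$, and $\liminf_t w_t\ge\bar\rho$.*

*(b) Fix a starting point with $h<0$ and a closed ball containing it. With probability tending to one as $t_0\to\infty$, the run stays in $\Omega$ up to and including its first exit from the ball. In particular, $\Pr[\mathcal E]\to1$ if $\Omega$ is compact.*

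Give step $t$ the duration $\delta_t=s_t\varepsilon_t\gamma_t$, where
$$\gamma_t=\begin{cases}r_t\,\mathbb E[\rho]/k,&\alpha>1,\\ r_t\log(1+1/r_t)/k,&\alpha=1,\\ r_t^\alpha,&\alpha<1.\end{cases}$$
Then $\delta_t\to0$ and $\sum\delta_t=\infty$. Let $X$ interpolate the iterates linearly on this clock. A *limit path* is a locally uniform limit on $[0,\infty)$ of shifts $X(\sigma_j+\cdot)$ with $\sigma_j\to\infty$.

For $m\in\mathbb R^k$ put $\Phi_\alpha(m)=|m|^{\alpha-1}m$, with $\Phi_\alpha(0)=0$, and apply this map blockwise on $\mathbb R^d$. The *reflection cone* is
$$\mathcal N_\alpha(n)=\mathbb R_{\ge0}\,\Phi_\alpha(n)\quad(\alpha<\infty),\qquad \mathcal N_\infty(n)=\operatorname{cone}\{\iota_in_i:\ |n_i|\text{ is maximal}\}.$$

**Theorem 4.2 (Limit dynamics).** *Almost surely on $\mathcal E$, every sequence of shifts with $\sigma_j\to\infty$ has a subsequence converging to a limit path, and every limit path $x$ is Lipschitz and lies in $\Omega$. If $\alpha\in[1,\infty]$, then at almost every time*
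$$\dot x=-\nabla f(x)\ \text{ if }h(x)<0,\qquad \dot x\in-\nabla f(x)-\mathcal N_\alpha(\nabla h(x))\ \text{ if }h(x)=0. \tag{1}$$

*Proof sketch.* The mean step splits into a gradient term and an unbounded wall force. Proposition 4.1 ensures that only the tail of the jitter reaches the wall, which fixes the direction of this force. Telescoping $h$ bounds its total impulse. See Appendices A.3 and A.4.

**Geometric interpretation.** By the equality case of Hölder's inequality, $\mathcal N_\alpha(n)$ contains the directions of shortest return to a half-space in the block norm $(\sum_i|v_i|^p)^{1/p}$ with $p=1+1/\alpha$. PolyStep thus descends in the Euclidean norm and projects in this other norm. With bounded jitter it projects in a block $\ell_1$ norm.

### 4.2 Light Tails: Wrong Limits and Escape

Call $n$ *unbalanced* if it has two nonzero blocks of different lengths.

**Corollary 4.3.** *Let $\alpha\in(1,\infty]$.*

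*(a) Almost surely on $\mathcal E$, the iterates do not converge to a point of $\mathcal S$ at which $\nabla f\ne0$ and $\nabla h$ is unbalanced.*

*Now let $f=\frac12\langle\theta-a,H(\theta-a)\rangle$ with $H\succ0$. Let $h=\langle n,\theta\rangle$, with $n$ unbalanced and $\langle n,a\rangle>0$. If $\alpha=\infty$, assume that $n$ has a unique longest block. Let $\nu$ generate $\mathcal N_\alpha(n)$, and let $\varphi\in(0,\pi/2)$ be its angle with $n$.*

*(b) If $\operatorname{cond}(H)<\cot^2(\varphi/2)$, every solution of Eq. 1 in $\Omega$ converges to the non-stationary point*
$$\theta^\circ=a-\frac{\langle n,a\rangle}{\langle n,H^{-1}\nu\rangle}H^{-1}\nu .$$
*Almost surely on $\mathcal E$, so do the iterates.*

*(c) For every $K\ge\cot^2(\varphi/2)$ there is an $H$ with $\operatorname{cond}(H)=K$ for which every solution of Eq. 1 in $\Omega$ tends to infinity and $\Pr[\mathcal E]=0$. From any fixed start with $h<0$, the loss then exceeds any prescribed level with probability tending to one as $t_0\to\infty$.*

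**Size of the effect.** For bounded jitter, $\cos\varphi=\max_i|n_i|/|n|$. This can be arbitrarily close to $P^{-1/2}$, so the infimum of the threshold over normals is $(\sqrt P+1)/(\sqrt P-1)$. The full-space MNIST configuration of Anonymous (2026) has $P=50{,}885$. With that many particles, a quadratic of condition number $1.01$ can already produce escape.

### 4.3 Heavy Tails: A Hidden Barrier and Convergence

For a nonempty finite set $A$ of unit vectors, put
$$S_A(p)=\frac{\sum_{u\in A}u\,e^{-\langle p,u\rangle}}{\sum_{u\in A}e^{-\langle p,u\rangle}},\qquad F(p,m,z)=\mathbb E_R\,S_{\{u\in R\mathcal V:\ \langle m,u\rangle\le z\}}(p).$$
Here $p,m\in\mathbb R^k$ and $z\in(0,\infty]$. Thus $F$ is the mean direction of one particle at a flat, infinitely high wall. For $\alpha<1$ define
$$b(p,m,z)=\alpha\int_0^\infty F(qp,qm,z)\,q^{-\alpha-1}\,dq,$$
and write $b(g,n,z)=(b(g_i,n_i,z))_i$. Lemma A.2 shows that this is the leading term of $\mathbb E[D]/\gamma_t$.

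**Proposition 4.4 (Logarithmic barrier).** *For $\alpha\in(0,1)$ there is a $\kappa=\kappa(\alpha,\mathcal V)>0$ such that, wherever $h<0$,*
$$\big\langle\, b(\nabla f,\nabla h,-h/\varepsilon),\ \nabla\big(f-\kappa\varepsilon\log(-h)\big)\big\rangle\le0 .$$
*Equality holds exactly at the critical points of $f-\kappa\varepsilon\log(-h)$.*

The particles therefore agree on the multiplier $\kappa\varepsilon/(-h)$, although none of them observes $h$ or another particle's costs.

**Theorem 4.5 (Convergence dichotomy).** *Assume that $f(\mathcal S)$ has empty interior, which by Sard's theorem holds whenever $f,h\in C^d$.*

*(a) If $\alpha\le1$, or if $P=1$, then almost surely on $\mathcal E$ the loss $\mathcal L(\theta_t)$ converges and every limit point of the iterates lies in $\mathcal S$.*

*(b) If $\alpha>1$ and $P\ge2$, there is a strongly convex quadratic $f$, with $\Omega$ the unit ball, such that almost surely on $\mathcal E$ some limit point is not in $\mathcal S$.*

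*Proof sketch.* For $\alpha=1$, Eq. 1 is projected gradient flow. For $\alpha<1$, the velocity along the wall is an average of $b(g,n,z)$ over distances $z$. Every such average is monotone in $g$ and homogeneous in $(g,n)$, which forces a common multiplier. Any average tangent to the wall therefore decreases $f$. Part (b) follows from Corollary 4.3(a). See Appendix A.7.

### 4.4 The Original Schedule

The failure does not depend on decaying multipliers. Let $P=2$, keep $r$ and $s$ constant, and take $q=r\rho$ with $\rho\in[\rho_-,\rho_+]\subset(0,\infty)$. Keep $\varepsilon_t=\varepsilon_0/\sqrt{t+1}$. Fix a unit vector $\mathbf e\in\mathbb R^k$ and put
$$\omega=\frac{\rho_-}{16k\rho_+},\qquad z_*=\frac{r\rho_-}{4k}.$$

**Proposition 4.6 (Sure failure).** *Take $c>0$ small enough, and then $\varepsilon_0$ small enough. The following hold for every realization of the randomness, from every start with $z_0\ge z_*$.*

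*(a) Let $h=\langle\mathbf e,x_1+\omega x_2\rangle$, $f=-c\langle\mathbf e,x_1+\frac\omega2x_2\rangle$ and $\mathcal L=f+\mathbf 1\{h>0\}$. Then $\liminf_t\mathcal L(\theta_t)/\sqrt t>0$.*

*(b) Let $h=\frac12(|\theta|^2-1)$, $a=(2\mathbf e,\frac\omega2\mathbf e)$, $f=\frac c2|\theta-a|^2$ and $\mathcal L=\min\{f,1\}+\mathbf 1\{h>0\}$. If initially $|x_2-a_2|\le\omega/2$, the iterates stay in the unit ball and no limit point lies in $\mathcal S$.*

Replacing $\mathcal L$ by $\Lambda\mathcal L(\cdot/\Lambda)$ multiplies the admissible $\varepsilon_0$ by $\Lambda$, so examples exist for every $\varepsilon_0$.

In (a), each summand is a monotone ridge loss, which on its own can never increase (Le, 2026). Their sum increases without bound. In (b), the run may start within $O(\varepsilon_0)$ of the global minimizer. With the orthoplex and uniform jitter, (b) meets all hypotheses of Theorem 4.3 of Anonymous (2026). At each limit point, the only limit of nearby gradients is $\nabla f\ne0$, so the point is not stationary in that paper's sense either.

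## 5 Discussion

### 5.1 When to Use Heavy-Tailed Probes

The jitter matters when the loss presses against a jump whose normal is spread unevenly over the particles. Under our schedules, drawing $\rho$ as the reciprocal of a uniform variable on $(0,1)$ removes the resulting bias. A wider bounded jitter does not, since every bounded law gives the same reflection cone.

### 5.2 Limitations

The convergence theorem concerns bounded runs that keep returning to the low side of a smooth wall. It does not cover intersecting walls, which real networks have. It gives no rate, and it says nothing beyond confinement when $f$ is constant. We treat exact evaluations and the softmax solver, without momentum or biased rotations. The dichotomy ranges over Pareto and bounded laws. We report no experiments and make no claim about accuracy at a finite budget.

### 5.3 Future Directions

Corners are the main open case. A probe is discarded once, however many walls it crosses, so the forces from several walls need not add.

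## 6 Conclusion

At low temperature, a particle learns its share of a jump's normal from how often its probes reach the jump. Bounded and light-tailed radii distort that share and reflect the iterates obliquely. A tail index of at most one restores convergence to stationary points of the unsmoothed loss.

## A Proofs

Positive constants $c,C$ may change from line to line and do not depend on $t$. We drop the time index within a single step. To prove a statement on $\mathcal E$, it suffices to fix a closed ball $\mathbb B$ and consider runs that stay in $\mathbb B$. We put $\mathcal K=\Omega\cap\mathbb B$.

### A.1 One Step Near the Wall

Each template has $\sum_vv=0$ and $V^{-1}\sum_vvv^\top=I/k$. Each also has a reflection symmetry, so the law of the set $R\mathcal V$ is $O(k)$-invariant. We use two consequences.

First, for every $m\in\mathbb R^k$, some $u^*\in U_i$ has $\langle m,u^*\rangle\ge|m|/k$. To see this, take $|m|=1$, let $u^*$ be the maximizing vertex, and average $(\langle m,u^*\rangle-\langle m,u\rangle)(\langle m,u\rangle+1)\ge0$ over $u$.

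Second, the Jacobian of $S_A$ is minus the covariance matrix of a random unit vector. So $S_A$ is $1$-Lipschitz and $\langle S_A(p)-S_A(p'),p-p'\rangle\le0$. For $A=U_i$ this inequality is strict when $p\ne p'$, and
$$S_{U_i}(p)=-p/k+O(|p|^2). \tag{2}$$

Call $u\in U_i$ *allowed* if its probe lies in $\Omega$, and *blocked* otherwise. Denote these sets by $A_i$ and $B_i$. Let $z'=-h(\theta')/\varepsilon$, where $\theta'$ is the next iterate.

**Lemma A.1.** *Let $\theta\in\mathcal K$, $0<q\le Q$, $Q\ge1$ and $s\le s_0$. If $\zeta=\varepsilon Q^2$ is small enough, then:*

1. *Allowed vertices have $\langle n_i,u\rangle\le z/q+C\varepsilon q$. Blocked vertices have $\langle n_i,u\rangle>z/q-C\varepsilon q$.*
2. *If $A_i\ne\emptyset$, then $D_i=S_{A_i}(qg_i)+O(\zeta)$. Moreover, $A_i\neq\emptyset$ whenever $z>C\zeta$.*
3. *We have $z'\ge(1-PkVs|g|)z-Cs\zeta$. If $u\in B_i$, the term $s(\langle n_i,u\rangle/V-q|g||n_i|)$ may be added to the right side.*

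*If $f,h$ are affine and $\mathcal O=\mathbb R^d$, these hold uniformly on $\Omega$.*

*Proof.* Part 1 is Taylor's theorem for $h$. Note that $\varepsilon q\le\zeta$ and $\varepsilon q^2\le\zeta$.

For part 2, a blocked probe costs at least $J/2$ more than an allowed one, so the blocked probes have total weight at most $Ve^{-J/(2\varepsilon)}=O(\zeta)$. Up to a common constant, the allowed logits are $-q\langle g_i,u\rangle+O(\zeta)$. This gives the formula. Some vertex has $\langle n_i,u\rangle\le0$, and by part 1 it is allowed if $z>C\zeta$.

For part 3, we have $z'=z-s\sum_i\langle n_i,D_i\rangle+O(s^2\varepsilon)$. It suffices to prove
$$\langle n_i,D_i\rangle\le-\langle n_i,u\rangle/V+q|g||n_i|+C\zeta\quad\text{for }u\in B_i, \tag{3}$$
$$\langle n_i,D_i\rangle\le kV|g|z+C\zeta . \tag{4}$$
Every blocked vertex has $\langle n_i,u\rangle\ge-C\zeta$. If $A_i=\emptyset$, the vertex best aligned with $-n_i$ shows that $|n_i|\le C\zeta$, and both bounds are immediate. Otherwise $S_{A_i}(0)=-|A_i|^{-1}\sum_{u\in B_i}u$. With part 2 and the Lipschitz bound, this gives Eq. 3, and also $\langle n_i,D_i\rangle\le q|g||n_i|+C\zeta$.

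For Eq. 4, let $u^*$ be the vertex best aligned with $n_i$. There are three cases.

- If $q|g|\ge1/(kV)$, parts 1 and 2 give $\langle n_i,D_i\rangle\le z/q+C\zeta\le kV|g|z+C\zeta$.
- If $q|g|<1/(kV)$ and $u^*$ is blocked, Eq. 3 gives $\langle n_i,D_i\rangle\le C\zeta$.
- If $q|g|<1/(kV)$ and $u^*$ is allowed, then $|n_i|\le kz/q+C\zeta$, so $q|g||n_i|\le k|g|z+C\zeta$. ∎

Under the schedules of Section 3.2, $\zeta_t=o(r_t)$ and $r_t=O(\gamma_t)$.

### A.2 Proof of Proposition 4.1

**Step 1: Approach is slow.** The function $N$ is positive and locally Lipschitz. Hence $\varepsilon_tr_tN(\theta_t)$ changes by a factor $1+O(1/t+s_t\varepsilon_t)=1+O(s_t)$ in one step. For large $t$ and $\theta_t\in\mathcal K$, Lemma A.1 gives $w_{t+1}\ge(1-Cs_t)w_t-Cs_t$. Fix $0<M<\bar\rho$ and put $\tilde w=\min\{w,M\}$. Then
$$\tilde w_{t+1}\ge\tilde w_t-Cs_t. \tag{5}$$

**Step 2: Kicks are large.** Suppose $\theta_t\in\mathcal K$ and $w_t\le M$. Then $z=O(r)$, and a longest block has $|n_i|=(1-o(1))N$. Choose $M<M'<M''<\infty$ with $\Pr[M'\le\rho\le M'']>0$. With a fixed probability $p_0>0$, we have $\rho\in[M',M'']$ and the first vertex $u$ of $U_i$ satisfies $\langle n_i,u\rangle\ge\sqrt{M/M'}\,|n_i|$.

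On this event $q\langle n_i,u\rangle\ge(1-o(1))\sqrt{MM'}\,rN>z+C\zeta$ for large $t$, so $u$ is blocked. Lemma A.1 gives $z'\ge z+cs$, and therefore
$$w_{t+1}\ge w_t+c_1s_t/r_t \tag{6}$$
for a constant $c_1>0$.

**Step 3: Kicks are frequent.** Call $t$ *good* if $\theta_t\notin\mathcal K$, or $w_t>M$, or Eq. 6 holds. Each large $t$ is good with conditional probability at least $p_0$. Put $\ell_t=\lceil\log^2t\rceil$. Since $\sum_t(1-p_0)^{\ell_t}<\infty$, almost surely every sufficiently late interval $(t,t+\ell_t]$ contains a good time. By the conditional Borel–Cantelli lemma, almost every run that visits $\mathcal K$ infinitely often does so at infinitely many good times.

**Step 4: Induction.** Let $t$ be a late good time with $\theta_t\in\mathcal K$, and let $t'$ be the next good time. We have $\ell_ts_t\to0$ and $\ell_tr_t\to0$. Equations 5 and 6 give, inductively for $t<j\le t'$,
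$$\tilde w_j\ge\min\Big\{M,\ \tilde w_t+\frac{c_1s_t}{r_t}\Big\}-C(j-t)s_t\ \ge\ \min\Big\{M-C\ell_ts_t,\ \tilde w_t+\frac{c_1s_t}{2r_t}\Big\}>0 .$$
Positivity keeps $\theta_j$ in $\Omega$, so the induction continues as long as the run stays in $\mathbb B$.

The $j$th good time is $O(j^2)$, and $s_t/r_t\ge ct^{-1/2}$. Hence $\sum s_t/r_t$ diverges over the good times, and $\liminf\tilde w_t\ge M$. Letting $M\uparrow\bar\rho$ proves (a).

For (b), a large $t_0$ is good because $w_{t_0}>M$. The probability that some later interval lacks a good time is at most $\sum_{t\ge t_0}(1-p_0)^{\ell_t}\to0$. Outside that event, Step 4 applies from time $t_0$. ∎

### A.3 The Mean Step

Let $v_t=\mathbb E[D\mid\theta_t]/\gamma_t$.

**Lemma A.2.** *Let $\theta_t\in\mathcal K$ be any sequence with $\liminf w_t\ge\bar\rho$. There are vectors $\mu_t$ such that:*

1. *$\mu_t\to0$ along subsequences that stay away from the wall.*
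2. *Along subsequences converging to a point $y$ of the wall, with $\mu_t\neq0$, all cluster points of $\mu_t/|\mu_t|$ lie in $\mathcal N_\alpha(\nabla h(y))$.*
3. *If $\alpha\ge1$, then $v_t=-g-\mu_t+o(1+|\mu_t|)$.*
4. *If $\alpha<1$, then $v_t=b(g,n,z)+o(1+z^{-\alpha})=-\mu_t+O(1)+o(|\mu_t|)$.*

*Proof.* Eventually $z\ge cr\gg\zeta$, so $D_i=S_{A_i}(qg_i)+O(\zeta)$.

**Step 1: Bounded jitter.** Here $q=r\rho$ eventually. By Lemma A.1, a blocked vertex has $r\bar\rho\langle n_i,u\rangle\ge z-C\zeta$, so $\langle n_i,u\rangle\ge(1-o(1))N$. This forces
$$h=o(1),\qquad |n_i|=(1-o(1))\max_j|n_j|,\qquad u=n_i/|n_i|+o(1).$$
By Eq. 2 and the Lipschitz bound,
$$D_i=-qg_i/k+S_{A_i}(0)+O(r)\mathbf 1\{B_i\ne\emptyset\}+O(r^2+\zeta).$$
Also $S_{A_i}(0)=-\frac{|B_i|}{|A_i|}\big(n_i/|n_i|+o(1)\big)$. Define block $i$ of $\mu_t$ as $\gamma^{-1}\mathbb E[|B_i|/|A_i|]\,n_i/|n_i|$, or zero if no vertex can be blocked. Parts 1–3 follow.

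**Step 2: Flattening the wall.** Let $\alpha<\infty$. Put $\tilde q=r\rho$ and $\Lambda=(r/z)^\alpha/\gamma$. The cap is active with probability $(r/Q)^\alpha=o(\gamma)$. When it is inactive, $A_i$ differs from $\{u:\tilde q\langle n_i,u\rangle\le z\}$ only if $|\tilde q\langle n_i,u\rangle-z|\le C\zeta$ for some vertex. Conditionally on the rotation, this has probability at most
$$Cr^\alpha\big[(z-C\zeta)^{-\alpha}-(z+C\zeta)^{-\alpha}\big]=o(\gamma\Lambda).$$
Therefore
$$\mathbb E D_i=\mathbb E\,F(\tilde qg_i,\tilde qn_i,z)+o(\gamma(1+\Lambda)). \tag{7}$$

**Step 3: The wall force.** By $O(k)$-invariance, $F(0,m,z)=-\psi(|m|/z)\,m/|m|$ for a bounded function $\psi$. The formula for $S_A(0)$ shows that $\psi=0$ on $[0,1]$ and $\psi>0$ on $(1,\infty)$. Since $w_t\to\infty$, eventually $r|n_i|\le z$, and a change of variables gives
$$\mathbb E\,F(0,\tilde qn_i,z)=-c_\alpha(r/z)^\alpha\Phi_\alpha(n_i),\qquad c_\alpha=\alpha\int_1^\infty\psi(x)x^{-\alpha-1}dx\in(0,\infty).$$
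Set $\mu_t=c_\alpha\Lambda\Phi_\alpha(n)$. Part 2 is clear, and part 1 follows from $\Lambda\le Cz^{-\alpha}$. Since $n\ne0$ on the wall, we also have $\Lambda=O(1+|\mu_t|)$.

**Step 4: $1\le\alpha<\infty$.** The difference $F(qg_i,qn_i,z)-F(qg_i,0,z)-F(0,qn_i,z)$ vanishes if $q|n_i|\le z$, and its norm is always at most $\min\{2q|g|,3\}$. For any $\eta>0$, its expected norm at $q=\tilde q$ is therefore at most $C\eta(r/z)^\alpha+3(r/\eta)^\alpha$. Since $r^\alpha=o(\gamma)$ and $\eta$ is arbitrary, this contribution is $o(\gamma(1+\Lambda))$.

Next, $\mathbb E F(\tilde qg_i,0,z)=-\gamma g_i+o(\gamma)$. For $\alpha>1$ this follows from Eq. 2 by dominated convergence. For $\alpha=1$ the expectation is
$$r\int_r^1\big(-qg_i/k+O(q^2)\big)q^{-2}dq+O(r)=-\gamma g_i+O(r).$$
Combining these estimates with Eq. 7 and Step 3 proves part 3.

**Step 5: $\alpha<1$.** We have $|F(qp,qm,z)|\le q|p|$ when $q|m|\le z$, and $|F|\le1$ always. So the integral defining $b$ converges. The part of $b(g_i,n_i,z)$ from $q<r$ is $O(r^{1-\alpha})$, and Eq. 7 gives the first equality in part 4. The bound $|F(qp,qm,z)-F(0,qm,z)|\le\min\{q|p|,2\}$ gives
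$$b(p,m,z)=-c_\alpha z^{-\alpha}\Phi_\alpha(m)+O(|p|^\alpha), \tag{8}$$
uniformly in $m$ and $z$. This gives the second equality. ∎

Every nonzero $\nu\in\mathcal N_\alpha(n)$ has $\langle n,\nu\rangle>0$. By compactness, the lemma implies, for all $\alpha$ and all large $t$,
$$|v_t|\le C(1+|\mu_t|),\qquad \langle\nabla h(\theta_t),v_t\rangle\le C-c|\mu_t|. \tag{9}$$

### A.4 Proof of Theorem 4.2

By Proposition 4.1, Lemma A.2 applies almost surely. Write $\theta_{t+1}=\theta_t+\delta_tv_t+\xi_t$, where the $\xi_t$ are martingale differences with $|\xi_t|\le Cs_t\varepsilon_t$. Fix $T>0$. A *window* is an interval of indices $[t,t')$ of duration $\Delta=\sum_{t\le j<t'}\delta_j\le T$. Below, $o(1)$ is uniform over windows as $t\to\infty$.

**Step 1: Noise.** Over a window,
$$\sum_j(s_j\varepsilon_j)^2\le T\sup_{j\ge t}s_j\varepsilon_j/\gamma_j=O(t^{-c}).$$
The maximal Azuma inequality and Borel–Cantelli show that, almost surely, $\sum_j\xi_j=o(1)$ and $\sum_j\langle\nabla h(\theta_j),\xi_j\rangle\mathbf 1\{\theta_j\in\mathbb B\}=o(1)$.

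**Step 2: Total impulse.** Fix $\eta>0$. Let $j_1$ and $j_2$ be the first and last indices in the window with $h(\theta_j)>-\eta$, if there are any. Outside $[j_1,j_2]$ we eventually have $|\mu_j|\le1$. Inside, Taylor's theorem, Step 1 and Eq. 9 give
$$-\eta-o(1)\le h(\theta_{j_2+1})-h(\theta_{j_1})\le C\Delta-c\sum_{j=j_1}^{j_2}\delta_j|\mu_j|+o(1).$$
Since $\eta$ is arbitrary, $\sum_j\delta_j|\mu_j|\le C\Delta+o(1)$ over the window. Hence $|\theta_{t'}-\theta_t|\le C\Delta+o(1)$. The Arzelà–Ascoli argument gives the first assertion of the theorem.

**Step 3: Passing inequalities to the limit.** Let a limit path $x$ be differentiable at $\tau>0$, and put $y=x(\tau)$. For $p\in\mathbb R^d$ and $u\in\mathbb R$ we claim:
$$\text{if }\limsup\langle p,v_t\rangle\le u\text{ along every subsequence with }\theta_t\to y,\text{ then }\langle p,\dot x(\tau)\rangle\le u. \tag{10}$$
Indeed, for each $\eta>0$, the bound $\langle p,v_t\rangle\le u+\eta$ holds at all late iterates in some neighborhood of $y$. Summing and using Step 1 gives $\langle p,x(\tau+\Delta)-x(\tau)\rangle\le(u+\eta)\Delta$ for small $\Delta$.

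If $h(y)=0$, then $h\circ x$ has a maximum at $\tau$, so also
$$\langle\nabla h(y),\dot x(\tau)\rangle=0. \tag{11}$$

**Step 4: Identification.** Let $\alpha\ge1$, and evaluate $g,n$ at $y$. If $h(y)<0$, Lemma A.2 and Eq. 10 give $\dot x=-g$.

If $h(y)=0$, take $p$ with $\langle p,\nu\rangle>0$ for all nonzero $\nu\in\mathcal N_\alpha(n)$. As $\theta_t\to y$, eventually $\langle p,\mu_t\rangle\ge c|\mu_t|$, so $\limsup\langle p,v_t\rangle\le-\langle p,g\rangle$. Thus $\langle p,-\dot x-g\rangle\ge0$. Replacing $p$ by $p+\eta n$ and letting $\eta\downarrow0$ extends this to the whole dual cone. Since $\mathcal N_\alpha(n)$ is a closed convex cone, $-\dot x-g\in\mathcal N_\alpha(n)$. ∎

### A.5 Proof of Corollary 4.3

**(a)** A convergent run has a constant limit path, so $-\nabla f\in\mathcal N_\alpha(n)$ at its limit. At the points in question, $-\nabla f$ is a positive multiple of $n$. For $\alpha>1$, an unbalanced $n$ does not belong to $\mathcal N_\alpha(n)$.

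For the remaining parts, Eq. 1 reads $\dot x=-H(x-a)-\lambda\nu$, with $\lambda\ge0$, $\langle n,x\rangle\le0$ and $\lambda\langle n,x\rangle=0$.

**(b)** Kantorovich's inequality states that a positive definite matrix of condition number $K$ turns every vector by an angle at most $\arcsin\frac{K-1}{K+1}$. Our hypothesis says that this angle is less than $\pi/2-\varphi$ for $H$ and for $H^{-1}$. Hence $\lambda^\circ=\langle n,a\rangle/\langle n,H^{-1}\nu\rangle$ is positive. The point $\theta^\circ$ lies on the wall, and $\nabla f(\theta^\circ)=-\lambda^\circ\nu$ is not parallel to $n$. So $\theta^\circ\notin\mathcal S$.

Choose an orthonormal basis in which $\nu\propto(1,0,\dots)$ and $n\propto(\cos\varphi,\sin\varphi,0,\dots)$, and put
$$G=\begin{pmatrix}\cos^2\varphi&\sin\varphi\cos\varphi\\ \sin\varphi\cos\varphi&1+\sin^2\varphi\end{pmatrix}\oplus I .$$
Then $G\nu=c_0n$ with $c_0>0$. The extreme eigenvalues of $G$ are $1\pm\sin\varphi$, so $G$ turns vectors by at most $\varphi$. Consequently $\langle Gy,Hy\rangle\ge c|y|^2$ for all $y$. With $y=x-\theta^\circ$ and $W=\frac12\langle y,Gy\rangle$,
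$$\dot W=-\langle Gy,Hy\rangle-c_0(\lambda-\lambda^\circ)\langle n,x\rangle\le-cW .$$
This proves convergence of solutions.

For the iterates, let $\bar W=\limsup W(\theta_t)$, and choose shifts with $W(X(\sigma_j+1))\to\bar W$. A limit path of these shifts gives $\bar W\le e^{-c}\bar W$, so $\bar W=0$.

**(c)** Let $u$ be the unit bisector of $n$ and $\nu$, and set $H^{-1}=KI-(K-1)uu^\top$. Then
$$\frac{\langle n,H^{-1}\nu\rangle}{|n||\nu|}=\cos^2\tfrac\varphi2-K\sin^2\tfrac\varphi2\le0 .$$
It follows that
$$\tfrac{d}{d\tau}\langle H^{-1}n,x\rangle=\langle n,a\rangle-\langle n,x\rangle-\lambda\langle n,H^{-1}\nu\rangle\ge\langle n,a\rangle>0 .$$
Every solution therefore tends to infinity. A bounded run would have a bounded limit path, so $\Pr[\mathcal E]=0$. For the last claim, apply Proposition 4.1(b) to a ball outside which $f$ exceeds the prescribed level. ∎

### A.6 Proof of Proposition 4.4

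For $z>0$, almost surely no rotated vertex satisfies $\langle m,u\rangle=z$. So $F$ is continuous. By the bounds in Step 5 of Appendix A.3 and dominated convergence, $b$ is continuous on $\mathbb R^k\times\mathbb R^k\times(0,\infty]$.

All vertices are allowed for small $q$, so the monotonicity of $S_A$ gives
$$\langle b(p,m,z)-b(p',m,z),\,p-p'\rangle<0\qquad(p\ne p'). \tag{12}$$
Rescaling $q$ gives, for $\sigma>0$,
$$b(\sigma p,\sigma m,z)=\sigma^\alpha b(p,m,z),\qquad b(\sigma p,m,z)=\sigma^\alpha b(p,m,\sigma z).$$
The first identity and $O(k)$-invariance show that
$$b(-\lambda m,m,z)=\chi_z(\lambda)\,\Phi_\alpha(m), \tag{13}$$
where the scalar function $\chi_z$ **does not depend on $m$**.

The function $\chi_z$ is continuous, it is strictly increasing by Eq. 12, and $\chi_z(0)=-c_\alpha z^{-\alpha}$. In particular, $\chi_\infty(1)>0$. The second identity gives $\chi_z(\lambda)=\lambda^\alpha\chi_{\lambda z}(1)$, which tends to infinity with $\lambda$. For finite $z$ it also gives $\chi_z(\lambda)=z^{-\alpha}\chi_1(\lambda z)$.

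Let $\kappa>0$ be the zero of $\chi_1$. Then $b(-\kappa n_i/z,n_i,z)=0$ for every block. Apply Eq. 12 with $p=g_i$ and $p'=-\kappa n_i/z$, and sum over $i$. We obtain $\langle b(g,n,z),g+\kappa n/z\rangle<0$ unless $g+\kappa n/z=0$. At $z=-h/\varepsilon$, this last vector is the gradient of $f-\kappa\varepsilon\log(-h)$. ∎

### A.7 Proof of Theorem 4.5

Let a limit path $x$ be differentiable at $\tau>0$, and evaluate $g,n$ at $y=x(\tau)$. If $y\in\mathcal S$, then $\langle g,\dot x\rangle=0$, either because $g=0$ or by Eq. 11. We first show that $\langle g,\dot x\rangle<0$ if $y\notin\mathcal S$.

**Step 1: Normal reflection.** Suppose $\alpha=1$, or $P=1$ and $\alpha>1$. Equation 1 gives $\dot x=-g-\lambda n$, with $\lambda\ge0$ and $\lambda h(y)=0$. By Eq. 11, $\langle g,\dot x\rangle=-|g+\lambda n|^2<0$.

**Step 2: Averages share a multiplier.** Suppose $\alpha<1$. If $h(y)<0$, Lemma A.2 and Eq. 10 give $\dot x=b(g,n,\infty)$, and Eq. 12 with $p'=0$ gives the claim. So let $h(y)=0$.

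By Eq. 8, the function $\hat b=b/(1+z^{-\alpha})$ extends continuously to $z\in[0,\infty]$, with $\hat b(p,m,0)=-c_\alpha\Phi_\alpha(m)$. Let $\bar b$ be any finite convex combination of the maps $\hat b(\cdot,\cdot,z)$. We claim that
$$\langle n,\bar b(g,n)\rangle=0\quad\Longrightarrow\quad\langle g,\bar b(g,n)\rangle<0. \tag{14}$$
If all the weight is at $z=0$, then $\langle n,\bar b\rangle<0$, and there is nothing to prove. Otherwise $\bar b$ satisfies Eq. 12. It also satisfies Eq. 13, with a continuous function $\bar\chi$ that is nonpositive at $0$ and tends to infinity. Choose $\bar\lambda\ge0$ with $\bar\chi(\bar\lambda)=0$. Since $y\notin\mathcal S$, we have $g+\bar\lambda n\ne0$. As in Appendix A.6, $\langle\bar b(g,n),g+\bar\lambda n\rangle<0$, which proves Eq. 14.

**Step 3: Separation.** The points
$$\big(\langle n,\hat b(g,n,z)\rangle,\ \langle g,\hat b(g,n,z)\rangle\big),\qquad z\in[0,\infty],$$
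have a compact convex hull in $\mathbb R^2$. By Eq. 14, it misses the ray $\{0\}\times[0,\infty)$. Strict separation gives $p=\lambda_1n+\lambda_2g$, with $\lambda_2\ge0$, such that $\langle p,\hat b(g,n,z)\rangle\le-c<0$ for all $z$.

As $\theta_t\to y$, Lemma A.2 and uniform continuity give $v_t=(1+z_t^{-\alpha})(\hat b(g,n,z_t)+o(1))$. Thus $\limsup\langle p,v_t\rangle\le-c$. Equations 10 and 11 give $\lambda_2\langle g,\dot x\rangle\le-c$, so $\langle g,\dot x\rangle<0$.

**Step 4: Limit points.** The set $\mathcal S$ is closed. By Steps 1–3, every limit path with $x(0)\notin\mathcal S$ satisfies
$$f(x(\tau))<f(x(0))\quad\text{for all }\tau>0. \tag{15}$$
Suppose that $f(\theta_t)$ does not converge. Choose $u<u'$ strictly between its lower and upper limits, with $u\notin f(\mathcal S)$. There are intervals $[\sigma_j,\sigma_j']$, with $\sigma_j\to\infty$, on which $f\circ X$ starts at $u$, stays at least $u$, and ends at $u'$. Their lengths are bounded below, by Step 2 of Appendix A.4. A limit path of the shifts by $\sigma_j$ then contradicts Eq. 15.

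Hence $f(\theta_t)$ converges, and it eventually equals $\mathcal L(\theta_t)$. So $f$ is constant along every limit path. Every limit point of the iterates is the starting point of a limit path, and by Eq. 15 it lies in $\mathcal S$. This proves (a).

**Step 5: Necessity.** Take $h=\frac12(|\theta|^2-1)$ and $f=\frac12|\theta-a|^2$, with $a$ unbalanced and $|a|>1$. Then $\mathcal S=\{a/|a|\}$, and Corollary 4.3(a) excludes convergence to this point. A bounded run therefore has another limit point. ∎

### A.8 Proof of Proposition 4.6

In this proof $c$ is the constant in the statement. Lemma A.1 applies with $Q=\max\{1,r\rho_+\}$. In both examples, $|g|\le4c$ and $|n_1|\le1$ on $\Omega$. We show inductively that $z_t\ge z_*/2$ and, in (b), that $|x_2-a_2|\le\omega/2$. In both examples these hypotheses give $|n_2|\le\omega$.

**Step 1: Particle 1 keeps the wall at a distance.** Suppose $z\le z_*$. For small $\varepsilon_0$ we have $|n_1|\ge1/2$. The best-aligned vertex then satisfies $q\langle n_1,u^*\rangle\ge2z_*>z+C\zeta$, so it is blocked. By Lemma A.1,
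$$z'\ge z+s\Big(\frac1{2kV}-8kVcz_*-4cr\rho_+-C\zeta\Big)\ge z$$
for small $c$ and $\varepsilon_0$. If instead $z>z_*$, the lemma gives $z'\ge(1-8kVsc)z-Cs\zeta\ge z_*/2$. Since the temperature decreases, $z_{t+1}\ge z'\ge z_*/2$ in both cases.

**Step 2: Particle 2 never sees the wall.** Each of its vertices has $q\langle n_2,u\rangle\le r\rho_+\omega=z_*/4<z-C\zeta$, so none is blocked. Any quadratic term in the probe cost is the same for all unit vertices. Hence $D_2=S_{U_2}(qg_2)$ exactly.

**Step 3: The linear example.** Here $g_2=-\frac{c\omega}2\mathbf e$. For small $c$, Eq. 2 gives $\langle\mathbf e,D_2\rangle\ge r\rho_-c\omega/(4k)$. So $\langle\mathbf e,x_2\rangle$ grows at least in proportion to $\sum_{j<t}\varepsilon_j$, which has order $\sqrt t$. Since $h\le0$,
$$\mathcal L(\theta_t)=-ch(\theta_t)+\tfrac{c\omega}2\langle\mathbf e,x_2\rangle\ge\tfrac{c\omega}2\langle\mathbf e,x_2\rangle .$$
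This proves (a).

**Step 4: The ball.** Put $y=x_2-a_2$, so that $g_2=cy$. For small $c$ and $\varepsilon_0$, Eq. 2 gives
$$|y_{t+1}|\le\Big(1-\frac{s\,r\rho_-c}{2k}\,\varepsilon_t\Big)|y_t| .$$
This completes the induction and shows that $x_2\to a_2$. At any limit point, $\nabla f=c(x_1-a_1,0)\ne0$, while the second block of $\nabla h$ is $a_2\ne0$. No $\lambda$ satisfies $\nabla f+\lambda\nabla h=0$, which proves (b). ∎
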